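# Stochastic Hessians Start to Help in Dimension Four: The Exact Sample Complexity Exponent for Gradient-Dominated Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax exponent for minimizing a gradient-dominated function on $\mathbb R^4$ from stochastic gradients. For a Lipschitz Hessian and dominance exponent $1\le\alpha<3/2$, the sample complexity is $\epsilon^{-2/\alpha-\nu(3/(2\alpha)-1)+o(1)}$ with $\nu=(7\sqrt{273}-113)/12$. For a Lipschitz gradient and $1\le\alpha<2$, it is $\epsilon^{-2/\alpha-\nu(2/\alpha-1)+o(1)}$ with $\nu=(7\sqrt{29}-37)/4$. The upper bounds improve polynomially on the known rates of stochastic cubic regularized Newton and of SGD. The lower bounds hold for all randomized methods, with additive Gaussian noise. Stochastic Hessians give the rate $\Theta(\epsilon^{-2/\alpha})$ in every dimension, and gradients alone match it up to logarithms for $d\le3$. Hence four is the first dimension in which second-order methods beat every first-order method by a power of $1/\epsilon$, and our results identify that power.

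## 1 Introduction

We study the problem $\min_{x\in\mathbb R^d}F(x)$, where $F(x)=\mathbb E_\xi[f(x,\xi)]$ is non-convex but gradient-dominated:
$$F(x)-F^*\le\tau\|\nabla F(x)\|^\alpha.\tag{1}$$
SGD reaches accuracy $\epsilon$ with $O(\epsilon^{1-4/\alpha})$ samples [7]. Masiha, Salehkaleybar, He, Kiyavash and Thiran [11] showed that stochastic cubic regularized Newton (SCRN) needs only $O(\epsilon^{1-7/(2\alpha)})$ samples when the Hessian is Lipschitz and $\alpha<3/2$.

This compares two upper bounds, so it does not show that Hessians are needed. The SGD rate was later proved optimal for Lipschitz gradients [10], using instances whose dimension grows with $1/\epsilon$. In a fixed dimension, the best published lower bound that we know of is the statistical rate $\Omega(\epsilon^{-2/\alpha})$ [12]. We therefore ask: *in which dimension do stochastic Hessians first beat all gradient methods, and by exactly how much?*

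Our contributions are the following.

- We give a first-order method in $\mathbb R^4$ that is polynomially faster than the known rates of both SGD and SCRN (Theorem 1).
- We prove a lower bound with the same exponent for every randomized first-order method (Theorem 2). Together, these two theorems are our main result.
- We deduce that Hessians give a polynomial advantage exactly when $d\ge4$ (Theorem 3).

**Table 1.** Sample complexities for $\alpha=1$. The third and fourth columns are minimax rates, the fourth up to a factor $\epsilon^{o(1)}$.

| Smoothness | Earlier rate | Gradients, $d\le3$ | Gradients, $d=4$ | With Hessians |
|---|---|---|---|---|
| Lipschitz gradient | $\epsilon^{-3}$ (SGD) | $\tilde\Theta(\epsilon^{-2})$ | $\epsilon^{-2.1740\ldots}$ | not defined |
| Lipschitz Hessian | $\epsilon^{-2.5}$ (SCRN) | $\tilde\Theta(\epsilon^{-2})$ | $\epsilon^{-2.1107\ldots}$ | $\Theta(\epsilon^{-2})$ |

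### 1.1 Related work

**Gradient dominance.** If one sample can be evaluated at several points and is smooth on average, variance reduction attains $O(\epsilon^{-2/\alpha})$ [6, 12]; the case $\alpha=1$ is in [11]. Our oracle, like those of SGD and SCRN, evaluates each sample at one point. For $\alpha=1$, Fatkhullin et al. [5] obtained $\tilde O(\epsilon^{-2.5})$ with gradients and $\tilde O(\epsilon^{-2})$ with Hessians.

**Optimization in fixed dimension.** This line of work concerns stationary points and exact oracles. It begins with Vavasis [14], and the cuts that we use come from gradient flow trapping [3, 8]. The closest work is by Ou, Paudice and Wang [13], who found the exact-oracle exponent $(\sqrt{13}-1)/2$ in $\mathbb R^3$. They combine sampling before descending, an idea of Aldous [1], with exploration of low components and closer inspection of selected boxes. Nested rooms with hidden exits appear in [13] and in Zhou, Liu and Suzuki [15].

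We use these ideas too, but noisy gradients change the costs. The price of comparing two function values depends on their distance and on the accuracy, so sampling is governed by a two-dimensional Hausdorff content instead of volume. Also, Gaussian noise leaks a little information in every query.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $|\cdot|$ for the sup norm. The ball $B(x,r)$ and all diameters use the sup norm. Constants $c,C$ do not depend on $\epsilon$. The relation $A\lesssim B$ means $A\le B\log^C(1/\epsilon)$, and $\epsilon$ is always sufficiently small.

## 2 Setup

Fix $p\in\{1,2\}$, and let $\theta=p/(p+1)$, $\omega=1-\theta$ and $1\le\alpha<1/\theta$.

**Assumption 1.** The derivatives of $F$ of orders $1,\dots,p$ are $L$-Lipschitz.

**Assumption 2.** We have $F(0)-F^*\le\Delta$, and (1) holds wherever $F-F^*\le2\Delta$.

The restriction to a sublevel set is necessary: for $\alpha<2$, only constants are both globally smooth and globally gradient-dominated [10, Theorem 2.1].

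**Assumption 3.** Each query returns a fresh unbiased estimate of $\nabla F(x)$ with mean squared error at most $\sigma^2$, where $\sigma>0$. For $p=2$, a second-order oracle also returns such an estimate of $\nabla^2F(x)$.

**Definition 1.** $\mathsf N_1(d,\epsilon)$ is the least number of gradient queries with which some randomized algorithm, on every instance, outputs $\hat x$ with $F(\hat x)-F^*\le\epsilon$ with probability at least $2/3$. $\mathsf N_2(d,\epsilon)$ is the same quantity for the second-order oracle.

The upper bounds below hold for all $L,\tau,\sigma,\Delta$. The lower bounds assume that $\Delta$ is below a constant depending on $d,p,\alpha,L,\tau$. Put
$$T=\epsilon^{1-1/(\alpha\theta)}.$$
The rates of SGD ($p=1$) and SCRN ($p=2$) are then both $\epsilon^{-2/\alpha}T$.

## 3 Sample complexity in dimension four

Let $b$ be the positive root of the first equation below, and define
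$$\theta(b+2)^2=5b+12,\qquad \mu=\frac2{(b+2)^2},\qquad \nu=(b+1)\mu.\tag{2}$$
For $p=1$, $b=3+\sqrt{29}>8.38$ and $\nu=(7\sqrt{29}-37)/4$. For $p=2$, $b=(7+\sqrt{273})/4>5.88$ and $\nu=(7\sqrt{273}-113)/12$.

### 3.1 Upper bound

**Theorem 1.** *For every $\eta>0$, $\mathsf N_1(4,\epsilon)=O(\epsilon^{-2/\alpha}T^{\nu+\eta})$.*

The method estimates differences of $F$ by integrating stochastic gradients. It first measures $F$ on a random two-dimensional fractal. Either this finds a much lower point, or the lower sublevel set is thin. A thin set can be enclosed at low accuracy and then crossed by measuring only a few cross-sections accurately. The parts that are too thick for this are handled recursively.

### 3.2 Lower bound

**Theorem 2.** *For every $\eta>0$ and $d\ge4$, $\mathsf N_1(d,\epsilon)=\Omega(\epsilon^{-2/\alpha}T^{\nu-\eta})$, even for additive Gaussian noise.*

**Remark 1.** The following informal calculation explains (2). A hard instance of depth $D$ has $m$ rooms of width $W$ at spacing $R=D/m$, joined by corridors of width $w=D^\omega$. Each room contains a smaller instance of cost $q$. Finding the next room directly costs $R^4/(W^2D^2)$, and finding the exit of the current room costs $W^3/(wD^2)$. Both should equal $q$. The chain of rooms can be folded into a cube of side $\sqrt m\,R$, and the smaller instance, folded in this way, must fit in a room. These three conditions give $m=D^\mu$ and $q=m^b$.

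### 3.3 Comparison with second-order methods

**Theorem 3.** *In every dimension, $\mathsf N_1(d,\epsilon)=\Omega(\epsilon^{-2/\alpha})$, and for $p=2$, $\mathsf N_2(d,\epsilon)=\Theta(\epsilon^{-2/\alpha})$. For $d\le3$, $\mathsf N_1(d,\epsilon)=\tilde O(\epsilon^{-2/\alpha})$.*

This theorem uses known techniques [2, 3, 5, 12] and is included to complete the comparison. For $p=2$, the ratio $\mathsf N_1/\mathsf N_2$ is thus at most polylogarithmic for $d\le3$, equals $T^{\nu+o(1)}$ for $d=4$, and is at least that large for $d>4$.

## 4 Conclusion

Stochastic Hessians first give a polynomial advantage in dimension four, and (2) determines its exponent. Our algorithm establishes an oracle complexity and is not meant to be practical. We have not determined the $\epsilon^{o(1)}$ factor or the exponents for $d\ge5$.

## A Appendix

### A.1 Proofs of Section 3.1

#### A.1.1 Normalization

Suppose the current gap is at most $H\in[\epsilon,\Delta]$. Let $\Lambda_0$ be a large power of $\log T$, and set $\gamma=(H/4\tau)^{1/\alpha}$ and $\lambda=H/(\gamma\Lambda_0T)$. Replace $F$ by $F(\lambda\,\cdot)/(\gamma\lambda)$. Its $p$-th derivative has Lipschitz constant $L\lambda^p/\gamma\le1$.

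We construct a procedure that moves only to points certified to be no worse. It lowers the rescaled $F$ by $T$ whenever the original gap at its starting point $x_0$ is at least $H/2$. Thus $\Lambda_0$ calls halve the bound on the gap. Stopping each call at $\Lambda_0^2$ times its expected-cost bound leaves a total failure probability $o(1)$. It therefore suffices to bound the expected cost of one call.

*Costs are counted in units of $\epsilon^{-2/\alpha}$ queries.* We argue on the event that all high-probability statements below hold.

Let $\Omega$ be the component containing $x_0$ of the set where the original gap is below $2\Delta$. By smoothness it contains a ball of constant original radius, hence $B(x_0,c\Lambda_0T)$, and so it will contain all our queries. For levels $t\in[F(x_0)-10T,F(x_0)]$ we have two facts.

- We have $\|\nabla F\|\ge1$ on $\{F=t\}$, so gradient flow descends by $h$ within length $h$.
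- The set $\Omega_t=\Omega\cap\{F\le t\}$ is nonempty and path-connected, because gradient flow retracts $\Omega$ onto it.

After each move we compare with $x_0$, and we stop once a decrease of $T$ is certified. Hence current points satisfy $F(x)\ge F(x_0)-2T$. Call $x$ **$\ell$-trapped** if $\Omega_{F(x)-2\ell}$ has diameter at most $\ell$. That set then lies in $B(x,3\ell)$, and all later points are also $\ell$-trapped.

For $1\le h\le T$, let $\bar h=h/\log^2T$ and $S_h(x)=\{F\le F(x)+\bar h\}$. An **$h$-cell** is a half-open dyadic cube of side $w_h\asymp c\bar h^\omega$. The **content** $\kappa_h(A)$ is the minimum of $\sum_j r_j^2$ over covers of $A$ by dyadic cubes of sides $r_j\ge w_h$. To **measure** a set at accuracy $h$ is to estimate $F-F(x)$ within $\bar h/20$, uniformly on the $h$-cells that meet it. We round lengths to powers of two without comment.

#### A.1.2 Auxiliary lemmas

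**Lemma 1 (measuring).** *Let $N_r(E)$ count the dyadic cubes of side $r$ that meet $E\subset B(x,\rho)$. Measuring $E$ at accuracy $h$ costs*
$$\lesssim1+h^{-2}\max_{w_h\le r\le\rho}r^2N_r(E),$$
*even if $E$ is revealed adaptively. The reference point $x$ may be replaced by any point at distance $\lesssim h$ from it.*

*Proof.* In the original units, integrate $n$ equally spaced gradient samples along a segment of length $r$. The bias is at most $Lr^2/n$ and the variance is at most $\sigma^2r^2/n$. Taking medians, we can estimate a rescaled difference over distance $O(r)$ within $\bar h/\log^2T$ with high probability, using $\lesssim1+r^2/(\gamma h)^2$ queries. For $r\ge w_h$ this is a cost $\lesssim r^2/h^2$, since $\epsilon^{-2/\alpha}T^{-2\theta}\ge1$.

In this way, link the center of each cube that meets $E$ to the center of its parent, and link the largest cubes to $x$. In each $h$-cell, link the center to $(p+1)^d$ grid nodes and interpolate. The interpolation error is $O(w_h^{p+1})$, a small multiple of $\bar h$. ∎

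We will **mark** $h$-cells one at a time by the following rule. A dyadic cube of side $r$ is **full** once it contains $(r/w_h)^2$ marks, and no further cell is marked inside a full cube. Thus no cube ever contains more marks than this. If every marked cell meets $A$, there are at most $\kappa_h(A)/w_h^2$ marks. The squared sides of the maximal full cubes sum to $w_h^2$ times the number of marks.

A **$\kappa$-sample** of $h$-cells is the union of $\log^3T$ independent copies of the following set. Keep every dyadic cube of side at least $\sqrt\kappa$. Keep each smaller child of a kept cube independently with probability $1/4$. Take the kept $h$-cells.

**Lemma 2 (sampling).**

1. *A $\kappa$-sample meets any fixed bounded set $A$ with $\kappa_h(A)\ge\kappa$ with probability $1-e^{-c\log^2T}$.*
2. *Fix dyadic cubes of sides $r_j\ge w_h$ with $\sum r_j^2\le\kappa'$. Measuring the sampled cells that lie in these cubes and in $B(x,\rho)$ has expected cost*
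$$\lesssim1+h^{-2}\big(\kappa'^2/\kappa+\rho^2\sqrt{\kappa'/\kappa}\big).\tag{3}$$
*For the whole ball, with $\kappa\le\rho^2$, the cost is $\lesssim1+\rho^4/(\kappa h^2)$.*

*Proof.* Part 1 is the second-moment bound for percolation on a tree [9]. We may assume $w_h<\sqrt\kappa$. Mark cells that meet $A$ until full cubes cover $A$. In one copy, the number $X$ of kept marks has $\mathbb EX\ge1/4$. Given that one mark is kept, the marks whose smallest common cube with it has side $r\le\sqrt\kappa$ contribute at most $(r/w_h)^2(w_h/r)^2=1$ in expectation. So $\mathbb EX^2\le(\mathbb EX)^2+C\log T\cdot\mathbb EX$, and $\Pr(X>0)\ge c/\log T$.

For part 2, each copy keeps a cube of side $r$ with probability at most $r^2/\kappa$. The cubes with $r_j\ge r$ contribute $\lesssim\sum r_j^4/\kappa\le\kappa'^2/\kappa$ to $r^2\mathbb EN_r$. The others contribute $\lesssim r^2\min\{\kappa'/\kappa,(\rho/r)^4\}\le\rho^2\sqrt{\kappa'/\kappa}$. ∎

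To **filter** a set through $S_{h'}(x')$, measure it at the coarser accuracy $h'$ and discard the $h'$-cells whose estimated minimum exceeds $F(x')+\bar h'/2$. The survivors meet $S_{h'}(x')$, so they lie in any cover that bounds its content. No point with $F\le F(x')+\bar h'/4$ is discarded.

The **$\ell$-window** $V$ of $x$ is the 17-fold enlargement of the dyadic cube of side $\ell$ containing $x$. It contains $B(x,8\ell)$. A set **encloses** $x$ if it contains the path component of $x$ in $V\cap\{F\le F(x)\}$.

To **flood** $V$ at accuracy $h\ge\ell$ and level $t\ge F(x)$, proceed as follows. Mark the cell of the *seed* $x$, unless it already lies in a full cube. Let $U$ be the union of the full cubes. Measure the cells of $V\setminus U$ that touch $U$. If one has estimated minimum at most $t+\bar h/8$, mark it and repeat. At the end $U$ encloses $x$, and every marked cell meets $\{F\le t+\bar h/4\}$. A flood can be resumed from a new seed.

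**Lemma 3 (flooding).** *A flood with at most $\kappa/w_h^2$ marks, where $\kappa\le\ell^2$, costs $\lesssim1$ per seed plus $\lesssim\mathrm{Flood}(\kappa,\ell,h)$, where*
$$\mathrm{Flood}(\kappa,\ell,h)=h^{-2}\big[\kappa^{3/2}/w_h+(\kappa/w_h)^{2/3}\ell^{4/3}\big].$$

*Proof.* Fix $r\ge w_h$. There are at most $\kappa/r'^2$ full cubes of side $r'$. So $\lesssim\kappa^{3/2}/r^3$ cubes of side $r$ lie within $O(r)$ of the boundary of a full cube of side at least $r$. Every other measured cell is within $O(r)$ of a marked cell $C_0$.

Define a chain starting from $C_0$. If the earliest mark in $C_i$ is not a seed, it touches a cube $C_{i+1}$ that was already full. The cubes $C_i$ are disjoint. Following the chain, within distance $O(r)$ we find a seed, or the boundary of a full cube of side at least $r$, or full cubes whose sides sum to at least $r$. In the last case these cubes contain at least $r/w_h$ marks. Therefore
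$$N_r\lesssim\#\text{seeds}+\kappa^{3/2}/r^3+\min\{\kappa/(rw_h),(\ell/r)^4\}.$$
Now apply Lemma 1. ∎

Let $\Sigma$ be the union of the hyperplanes of a randomly shifted cubic grid of spacing $\ell$. To **cut** a set $U\subset V$ that encloses $x$, measure $\Sigma\cap U$ at accuracy $\ell$, possibly after filtering. Then move to the best point if it is certified to be better. Call the result $x'$.

**Lemma 4 (cutting).**

1. *A cut either certifies $F(x')\le F(x)-\ell$ or shows that $x'$ is $\ell$-trapped. If $x$ is $2\ell$-trapped, then $x'$ is $\ell$-trapped.*
2. *Fix dyadic cubes of sides $r_j\ge w_h$ with $\sum r_j^2\le\kappa$. With probability at least $0.9$, measuring their intersection with $\Sigma\cap V$ at accuracy $h$ costs $\lesssim1+\mathrm{Cut}(\kappa,\ell,h)$, where*
$$\mathrm{Cut}(\kappa,\ell,h)=h^{-2}\big[\kappa^3/(\ell^3w_h)+(\kappa/w_h)^{1/3}\ell^{5/3}\big].$$

*Proof.* If no decrease of $\ell$ is certified, then $K=\Omega_{F(x)-2\ell}$ misses $\Sigma\cap U$. Gradient flow from $x$ reaches $K$ inside $B(x,2\ell)$. A path in $K$ from that point to the boundary of its grid cube would stay in $V$, hence in $U$, and would end on $\Sigma$. So $K$ lies in one grid cube.

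If $x$ is $2\ell$-trapped, apply the same argument to $K=\Omega_{F(x')-2\ell}$. This set misses $\Sigma\cap U$. It meets $\Omega_{F(x)-4\ell}$, which is a connected subset of $B(x,6\ell)$ reached by the flow from $x$.

For part 2, a cube meets $\Sigma$ with probability at most $4r_j/\ell$. Put $r_0=100\kappa/\ell$. With probability at least $0.9$, no cube of side at least $r_0$ is met, the cubes that are met have $\sum r_j^3\le Cr_0^2\kappa/\ell$, and their number is at most $C\kappa/(\ell w_h)$. Then
$$N_r\lesssim\kappa^3/(\ell r)^3+\min\{\kappa/(\ell w_h),(\ell/r)^3\},$$
and Lemma 1 applies. ∎

We redraw $\Sigma$ whenever the cost bound is exceeded. In the next two results, a cut that reports a trap interrupts all the procedures that contain it. "Descends" means "descends unless interrupted".

**Lemma 5 (ladder).** *Let $2\le\Lambda\lesssim1$ and $\varrho=1/(\Lambda\log^2T)$. Suppose that for each scale $g=h,h/4,\ldots\ge1$ we have:*

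- *a* sampler*, which produces a set $P$ of $g$-cells in $B(x,4g/\varrho)$ and measures it, possibly after filtering;*
- *an* advance*, which from a point $x_2$ descends by $g$ within $B(x_2,\Lambda g)$, provided that this ball was sampled and $P$ misses $S_g(x_2)\cap B(x_2,\Lambda g)$.*

*Then we can descend by $h$ within $B(x,8h/\varrho)$, calling each sampler and each advance at most once.*

*Proof.* We use distance penalties as in [4]. Number the $J$ scales upward from $0$, and let $\varrho_j=(2-j/J)\varrho$. We show by induction that at scale $g$, numbered $j$, we can lower $F$ by at least $g$ and by at least $\varrho_j$ times the distance moved. At the smallest scale, measure $B(x,2g)$, which costs $\lesssim1$.

At any other scale, run the sampler. Move to the estimated minimizer $x_1$ of $F+\varrho_j|\cdot-x|$ on $P$ if this value is certified to be at most $F(x)$. Otherwise let $x_1=x$. In both cases
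$$F(y)\ge F(x_1)-\varrho_j|y-x_1|-\bar g\qquad(y\in P).\tag{4}$$
Run scale $j-1$ from $x_1$, reaching $x_2$. If $|x_2-x|\ge g/\varrho$, we are done. Otherwise $B(x_2,2\Lambda g)$ was sampled. Since $1-\varrho_j/\varrho_{j-1}\ge1/(2J)$,
$$F(x_2)\le F(x_1)-\varrho_j|x_2-x_1|-10\bar g.\tag{5}$$
By (4) and (5), $P$ misses $\{F\le F(x_2)+2\bar g\}\cap B(x_2,2\Lambda g)$. Now run the advance. ∎

The slack in the last set lets us round the level and the center. The advance may therefore use a superset of $S_g(x_2)\cap B(x_2,\Lambda g)$ that $P$ misses and that belongs to a fixed family of $T^{O(1)}$ sets. Lemma 2 applies to this family by a union bound, even though $x_2$ depends on $P$.

#### A.1.3 The recursion

**Proposition 1.** *Fix $\eta>0$. There is $\Lambda\lesssim1$ such that the following holds for $1\le h\le T$. Suppose $S=S_h(x)\cap B(x,\Lambda h)$ has $\kappa_h(S)\le\kappa$, and that either*

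- *(A) $Q=h^\nu$ and $\kappa=h^{2-\nu}$, or*
- *(B) $1\le Q\le h^\nu$ and $\kappa=Q^{2b+5}/h^2$.*

*Then we can descend by $h$ within $B(x,\Lambda h)$ at expected cost $\lesssim T^{2\eta}Q$. In case (A), any reported trap has $\ell=O(h^{1-20\mu/9})$.*

*Proof.* If $h\le T^\eta$, measure $B(x,2h)$, which costs $\lesssim h^2$. Otherwise we make recursive calls at scales at most $h^{1-c}$. The recursion has bounded depth, so $\Lambda$ and the hidden logarithms may grow from one depth to the next. The factor $T^{2\eta}$ enters only through the recursive calls, and we suppress it.

**Parameters.** Define $\beta\ge b$ and $z$ by
$$\frac{\log h}{\log Q}=\frac{2+\beta(b+4)/2}{1+\beta},\qquad z=\frac{(6-2\theta)(\beta-b)}b.$$
Then $\beta\ge b+1.25z$. Assume for now that $\beta$ exists and $z\le1$. Let $m=Q^{1/(1+\beta)}$ and $q=m^\beta$, so that $Q=mq$. Rounding $m$ to a power of four changes only constants.

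From here on, lengths and heights are in units of $h$. This leaves the cost formulas unchanged. Put $R=1/m$ and $W=m^{-2-\beta/2}$. By (2), up to logarithms,
$$w_g=m^{-6-5\beta/2-z}g^\omega,\quad \frac{R^4}{W^2}=q,\quad \frac{W^3}{w_1}=qm^z,\quad hW=q^{(b+3)/2}.\tag{6}$$
In case (A), $z=0$ and $\kappa=m^3W^2$. In case (B), $\kappa=m^{1-2(\beta-b)}W^2\le m^{1-2.5z}W^2$.

When $z=1$, these formulas give $\mathrm{Flood}(\kappa,1,1)+\mathrm{Cut}(\kappa,1,1)\lesssim Q$, so one flood and one cut suffice. Here we use that $\mathrm{Cut}(\kappa,g,g)\le1+\mathrm{Flood}(\kappa,g,g)$ for $\kappa\le g^2$. They also suffice for every smaller $Q$, because $\kappa\propto Q^{2b+5}$. This covers the cases excluded above.

**Blocks.** A *step*, defined below, descends by $R$ within distance $\Lambda_1R$, where $\Lambda_1\lesssim1$. Let $\varrho=1/(\Lambda_1\log^2T)$. Block(1) is a step. For $n=4,16,\dots,m$, Block($n$) does the following.

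1. Draw an $n^3W^2$-sample of $R$-cells within distance $4nR/\varrho$, filter it through $S$, and measure it.
2. Move as in (4), with penalty $\varrho$.
3. Run Block($n/4$) four times.

A block ends at once if the current point is at distance $nR/\varrho$ or more from where the block began. In either case it descends by $nR$. Our procedure is Block($m$).

By (3) and (6), item 1 costs $\lesssim qn+m^4/q+m^2\lesssim qn$. The total over all blocks is $\lesssim Q$.

The *weight* of a step is the least $n$ such that its Block($n$) contains an earlier step. The first step has weight $m$. There are $O(m/n)$ steps of weight $n$. If such a step starts at $x'$, then
$$S'=S_R(x')\cap B(x',\Lambda_1R)\quad\text{satisfies}\quad\kappa_R(S')\le n^3W^2.\tag{7}$$
For the first step this is the hypothesis. For the others, the earlier step supplies the surplus in (5), so the block's sample misses $S'$ and Lemma 2 applies.

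It remains to perform a step of weight $n$ at cost $\lesssim q'=qn$, apart from shared costs whose total is $\lesssim Q$. We use Lemma 5 with the scales $g=m^{-u}\le R$. Let $u_0=(6+z)/(3-\omega)\ge9/4$.

**Small scales, $u>u_0$.** If $(hg)^\nu\le q'$, use a $g^2(hg)^{-\nu}$-sample and advance by case (A). Otherwise use a $\kappa_2$-sample, where
$$\kappa_2=\max\Big\{\frac{n^6W^4}{q'g^2},\ \frac{g^4}q,\ \frac{m^8W^4}q\Big\}.$$
Filter it through $S$ and then through $S'$. By (3) and (7), the three measurements together cost
$$\lesssim1+\frac{g^4}{\kappa_2}+\frac{m^8W^4}{\kappa_2}+\frac{n^6W^4}{g^2\kappa_2}+\sqrt{\frac{m^3W^2}{\kappa_2}}\lesssim q'.$$
The advance depends on which term attains the maximum.

- *First term.* By (6), $n^6(hW)^4\le q'^{\,2b+6}$. So case (B) applies with budget $q'$.
- *Second term.* Flood and cut with $\ell=g$. This costs $\lesssim q$, because $(3-\omega)u\ge6+z$.
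- *Third term.* Here $\kappa_2=q^{-3}$, and comparison with the first term gives $u\le4$. Flood and cut with $\ell=g$. This costs $\lesssim q$, because $14+4\omega+z\le3\beta$ and $10+4\omega+z\le2\beta$.

**Large scales, $1\le u\le u_0$.** Put
$$v=\frac{4u+16}9,\qquad\ell=m^{-v},\qquad\kappa_1=\frac{g^4}q,\qquad\kappa_0=\frac{m^{2-z}\ell^4}q.$$
Then $W\le\ell\le g$ and $\kappa\le m^{3-z}W^2\le\ell^2$. Let $\beta'=3\beta/2-z$. Substituting (6) into the cost formulas gives the following sufficient conditions, one for each of the two terms.

| Cost bound | Conditions |
|---|---|
| (a) Cost (3) of a filtered $\kappa_1$-sample is $\lesssim q$ | $3u\le1+\beta+z$; $\ 4u\le1+2\beta+z$ |
| (b) The same for a $\kappa_0$-sample | $4v+2u\le4+2\beta+z$; $\ 4v\le3+2\beta$ |
| (c) $\mathrm{Flood}(\kappa_0,\ell,g)\lesssim q\ell/g$ | $9+(1+\omega)u\le5v$; $\ 16+(3+2\omega)u\le9v$ |
| (d) $\mathrm{Cut}(W^2,\ell,g)\lesssim q\ell/g$ | $4v+(1+\omega)u\le\beta'+6$; $\ (3+\omega)u-2v\le\beta'-2$ |
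| (e) $\mathrm{Cut}(\kappa_1,\ell,\ell)\lesssim q\ell/g$ | $(6+\omega)v-13u\le\beta'-6$; $\ (4+\omega)v-7u\le\beta'-6$ |

In (a) and (b), the filter is $S$, the accuracy is $g$ and the radius is $\lesssim g$.

After replacing $\beta$ by its lower bound $b+1.25z$, all ten conditions are linear in $(u,z)$. For both values of $p$, they hold at the four corners $u\in\{1,u_0\}$, $z\in\{0,1\}$, and hence throughout. Row (c) follows from the definition of $v$. The closest of the other cases have $p=2$ and $z=0$: they read $6.75\le6.88$ in (a), $15.62\le15.76$ in (b), and $2.63\le2.82$ in (e).

*The sampler.* Once for the whole call, and for each $g$, draw a $W^2$-sample $P_1$ of $1$-cells and an independent $\kappa_0$-sample $P_2$ of $g$-cells. An $\ell$-window is *selected* if it contains a cell of $P_1$ that survives the filter $S$. The sampler returns a fresh $\kappa_1$-sample together with the part of $P_2$ in selected windows, both filtered through $S$.

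Filtering $P_1$ and the fresh sample costs $\lesssim q$ per step. The expected number of selected windows in the whole call is $\lesssim\kappa/W^2\le m^{3-z}$. We filter $P_2$ only once in each of them, at a shared cost $\lesssim m^{3-z}(1+\ell^4/\kappa_0)\lesssim Q$. By (a) and (b), measuring the survivors costs $\lesssim q$ per step.

*What a miss implies.* Let $A\supset S_g(x_2)\cap B(x_2,\Lambda g)$ be the rounded set that the sampler misses. Then $\kappa_g(A)\le\kappa_1$. Call a window $V$ *rich* if $\kappa_g(A\cap V)\ge\kappa_0$. In a rich window $P_2$ meets $A$, so no rich window is selected.

Let $S^-=S\cap\{F\le F(x)+\bar1/4\}$, where $x$ is the starting point of the call and $\bar1=1/\log^2T$. Then $P_1$ misses $S^-$ in every rich window. By Lemma 2,
$$\kappa_1\text{-and-}\kappa_0\text{ aside, the content at accuracy }1\text{ of }\ S^-\cap\bigcup_{V\text{ rich}}V\ \text{ is at most }W^2.\tag{8}$$

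*The advance.* Make $\lceil g/\ell\rceil$ cuts of spacing $\ell$. Before each one, flood the current window at accuracy $g$ and at the current level, aborting if the number of marks reaches $\kappa_0/w_g^2$.

- If the flood finishes, cut it. Its marks meet $A$, so by (c) and (e) the cost is $\lesssim q\ell/g$.
- If it aborts, the window is rich. Start or resume a flood of this window at accuracy $1$ and level $F(x)$, and keep that flood for the whole call. By (8), its squared sides sum to at most $W^2$. Cut it, filtering through $S_g(x_2)$ first. Apart from the kept flood, the cost is $\lesssim q\ell/g$ by (c), (d) and (e).

It remains to bound the cost of the kept floods. Let $k_V\le W^2$ be the content at accuracy $1$ of $S^-\cap V$. By Lemma 3 and the AM–GM inequality, the flood in $V$ costs $\lesssim k_VW/w_1+\ell^4/W^2$, apart from its seeds. Only $O(1/\ell)$ windows and seeds are used, so the seeds and the second terms contribute $\lesssim1/\ell+R^3/W^2\lesssim Q$.

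A cube of side at most $\ell$ meets $O(1)$ windows. Hence $\sum_Vk_V\lesssim mW^2$, by (8) applied to each step, and also $\sum_Vk_V\lesssim\kappa$. Use the first bound in case (A) and the second in case (B). By (6), $\sum_Vk_VW/w_1\lesssim Q$ in both cases.

Finally, every cut, including those in recursive calls, has spacing $O(m^{-20/9})$ in units of $h$. In case (A), $m=h^\mu$. ∎

#### A.1.4 Proof of Theorem 1

Apply Lemma 5 with $g^{2-\nu}$-samples and case (A). This gives a procedure Descend($h$) of cost $\lesssim T^{2\eta}h^\nu$. It either descends by $h$ or ends at an $O(h^{1-20\mu/9})$-trapped point.

Run Descend($T$). If it does not succeed, the current point $x$ is $N$-trapped with $N=T^{1-2\mu}$. We show how to halve $N$ as long as $N>T^\eta$.

Let $h=N^{1/(1-2\mu)}$ and $m=h^\mu$. In units of $h$, we have $N=m^{-2}$. Put $\kappa=m^{-9-b}$. Measure a $\kappa$-sample of $B(x,3N)$ at accuracy $1$, which costs $\lesssim m^{1+b}=h^\nu$. Move to its best point if that is certified to be better, and run Descend($h$).

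If this reports a trap, the new point is $N/2$-trapped. Otherwise it reaches $x'$ such that $\Omega\cap S_1(x')$ lies in $B(x,3N)$ and misses the sample. That set has content at most $\kappa$. Flood at accuracy $1$ and cut with $\ell=N/2$. By Lemma 4, the result is $N/2$-trapped. The four cost terms are powers of $m$ with exponents
$$b-\tfrac{15}2,\qquad b-\tfrac{14}3,\qquad 2\omega-11-\tfrac b2,\qquad \tfrac b2+\tfrac{2\omega-1}3,$$
and all of them are below $1+b$.

Once $N\le T^\eta$, measure all of $B(x,3N)$ at accuracy $N$, which costs $\lesssim T^{2\eta}$. This ball contains $\Omega_{F(x_0)-10T}$, so we obtain a decrease of $T$. The total cost is $\lesssim T^{\nu+2\eta}$, and $\eta$ is arbitrary. ∎

### A.2 Proofs of Section 3.2

#### A.2.1 Auxiliary lemmas

Call $G:\mathbb R^d\to\mathbb R$ a **template of depth $D$** if $\min G=0$ and

- $G(x)\le C(D+|x|)$, and $x_i\partial_iG\ge0$ whenever $|x_i|\ge CD$;
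- $\|\nabla^jG\|\le CD^{1-j\omega}$ for $2\le j\le p+1$;
- $\|\nabla G\|\ge c\min\{1,G/D\}^\theta$.

Throughout, a bound on a derivative of order $p+1$ is meant in the Lipschitz sense.

**Lemma 6 (scaling).** *There are $D\asymp T$, $\gamma\asymp\epsilon^{1/\alpha}$, $\lambda>0$ and a function $\Psi$, depending on $G$ only through the template constants, with the following property. For every template $G$ of depth $D$, the function $F=\gamma\lambda G(\cdot/\lambda)+\Psi$ satisfies Assumptions 1 and 2, and $F(x)-F^*\le\epsilon$ implies $G(x/\lambda)\le D/2$.*

*Proof.* Let $\gamma=K\epsilon^{1/\alpha}$, $D=T/K'$ and $\gamma\lambda D=2\epsilon$. Let $\Psi(x)=\sum_i\psi(|x_i|-C\lambda D)$, where $\psi(s)=c_0s_+^{p+1}$ for $s\le1$ and $\psi''$ is constant beyond $1$. Take $c_0$ to be a small multiple of $L$.

The first summand of $F$ has $(p+1)$-th derivative $O(K^{p+1}/K'^p)$. For $p=2$, its Hessian is $O(\epsilon^{1/3})$. So Assumption 1 holds when $K'$ is large in terms of $K$. Also $F^*=0$ and $F(0)=O(\epsilon)$.

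Let $s=(|x|-C\lambda D)_+$. Where $F\le2\Delta$ and $\Delta$ is small, we have $c_0s^{p+1}\le2\Delta$. Since $\langle\nabla G,\nabla\Psi\rangle\ge0$, we have $\|\nabla F\|\ge\max\{\gamma\|\nabla G\|,c_0s^p\}$. There are two cases.

- If $G\le D$, then $\gamma\lambda G\le2\epsilon(G/D)^{\alpha\theta}\le CK^{-\alpha}\|\nabla F\|^\alpha$.
- If $G>D$, Young's inequality and $\gamma^{1/\theta}=o(\epsilon)$ give $\gamma\lambda G\le C\epsilon+C\gamma s\le CK^{-\alpha}\|\nabla F\|^\alpha+s^{p+1}$.

Thus $F\le CK^{-\alpha}\|\nabla F\|^\alpha+(1+dc_0)s^{p+1}$. Since $p+1>p\alpha$, inequality (1) follows for large $K$ and small $\Delta$. ∎

**Lemma 7 (information).** *Let $G$ be a random function, $K$ a random set, and $\mathcal U_1,\dots,\mathcal U_M$ σ-fields. Suppose that, almost surely, for all $x$ and $j$,*
$$\sum_{i=1}^M\operatorname{Var}(\nabla G(x)\mid\mathcal U_i)\le E,\qquad\Pr(x\in K\mid\mathcal U_j)\le1/20.$$
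*An algorithm that observes $\nabla G(x)+\mathcal N(0,s^2I)$ and outputs a point of $K$ with probability at least $2/3$ needs $n\ge cMs^2/E$ queries.*

*Proof.* Write $e_j(x)$ for the conditional variances. Choose $j$ with $\mathbb E\sum_te_j(x_t)\le nE/M$. Reveal $\mathcal U_j$, and let the algorithm give up just before this sum exceeds $10nE/M$. It still succeeds with probability above $1/2$.

Now replace the oracle's mean by $\mathbb E[\nabla G(x)\mid\mathcal U_j]$. The transcript becomes conditionally independent of $(G,K)$, so the success probability is at most $1/20$. By the chain rule, the KL divergence of this joint law from the true one is at most $5nE/(Ms^2)$. Pinsker's inequality finishes the proof. ∎

#### A.2.2 Tubes

Write $x=(t,y)\in\mathbb R\times\mathbb R^3$, and call $t$ time. Let $\phi$ increase from $0$ to $1$ on $[0,1]$, with $\phi'(v)\propto(v(1-v))^p$, and let it be constant outside $[0,1]$. Then $\phi'\ge c(\phi(1-\phi))^\theta$.

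A **tube** with center $z(t)$, radius $\rho(t)$ and depth $a(t)\ge c\rho(t)$ is the function
$$G=A(t)-a(t)(1-\pi),\qquad\pi=\phi\big(2\|y-z\|/\rho-1\big),\qquad A'=1,\quad a'=2.$$
Its *floor* $A-a$ decreases with time. We change $z$ or $\rho$ by following $\phi$, over a time at least proportional to both the displacement and the radius. Then $\|\nabla^j(G-A)\|\le Ca/\rho^j$, and
$$\partial_tG=2\pi-1+a\,\partial_t\pi,\qquad|a\,\partial_t\pi|+\pi(1-\pi)\le C\|\nabla_yG\|.\tag{9}$$
Since $(2\pi-1)^2+4\pi(1-\pi)=1$, it follows that $\|\nabla G\|\ge c$.

To **split** a tube, write $a(1-\pi)=a_o(1-\pi_o)+(a-a_o)(1-\pi)$ with $\pi_o=\pi$. Freeze the outer part $(a_o,\pi_o)$ and continue with the inner tube. Then (9) still holds, provided that the inner tube is concentric with the outer one or lies where $\pi_o=0$.

To **merge** them, keep the inner tube at rest in $\{\pi_o=0\}$. Let $a_0$ and $a_1$ be the inner and total depths, both continued at rate $2$. Put
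$$G=A-(a_1-a)(1-\pi_o)-a(1-\pi),\qquad a=a_0^{1-\phi}a_1^{\phi},$$
where $\phi$ runs from $0$ to $1$ over a time at least $\rho\log(a_1/a_0)+\rho$. Then $2\le a'\le Ca/\rho$, where the lower bound is AM–GM.

Where $\pi=1$, we have $\partial_tG\ge1$. Elsewhere $\partial_tG=a'\pi-1$. If this is at most $1/2$ in absolute value, then $1/(2a')\le\pi\le3/4$, and so $\|\nabla_yG\|\ge ca\pi/\rho\ge c$. Thus $\|\nabla G\|\ge c$ during a merge as well.

#### A.2.3 The recursive construction

For a depth $D$, set
$$w=D^\omega,\quad m=\lfloor D^\mu\rfloor,\quad q=D^{\mu b},\quad R=D^{1-\mu},\quad N=D^{1-\mu/2},$$
$$D'=D^{b/(b+1)},\qquad W=D'^{\,1-\mu/2}.$$
By (2), $mw\ll W\ll D'\ll R\ll N\ll D$ with polynomial gaps. Moreover $R/W\ge m$, $D'^\nu=q$, and
$$D^2w/W^3=D^2W^2/R^4=1/q.\tag{10}$$

**Lemma 8.** *Fix $k\ge0$ and let $D_0=D^{(b/(b+1))^k}$. For large $D$ there is a random function $G$ on $[0,t_*]\times\mathbb R^3$, with deterministic $t_*\le CN$, that has the following properties.*

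1. *For $\|y\|\ge CN$, $G$ equals a deterministic function $A(t)$ with $A(0)=0$ and $A'\ge c$.*
2. *At both ends, $G$ agrees to order $p$ with a tube of radius $w$ at rest. The first has center $0$ and depth $D$. The last has a deterministic depth at most $CD$, and its center $\zeta$ is uniform on $\{\|y\|\le N\}$. No value of $G$ lies below its final floor.*
3. *We have $\|\nabla G\|\ge c$ and $\|\nabla^jG\|\le CD/w^j$ for $0\le j\le p+1$. Also $\int_{\|y\|\le2CN}\|\nabla G\|^2\lesssim D^2N^2$.*
4. *There are $M\asymp(D/D_0)^\nu$ σ-fields $\mathcal U_j$, independent of $\zeta$, such that $\sum_j\operatorname{Var}(\nabla G(x)\mid\mathcal U_j)\lesssim D_0^2$ for all $x$.*

*Proof.* For $k=0$, move a tube of radius $w$ from $0$ to $\zeta$ in time $N$, and take a single trivial σ-field. For $k\ge1$, a *child* means an independent copy of the construction with parameters $(D',k-1)$. Its own value of $N$ is $W$.

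**The chain.** We first build $\tilde G(u,y)$ for $0\le u\le u_*=3mR$, with outer level $A=u$. Choose centers $z_1,\dots,z_m$ as follows. Their first coordinates are independent and uniform on $[0,R]$. Their other two coordinates follow independent random walks with steps uniform on $[-R,R]$, reflected into $[0,N]$. Since $N\asymp\sqrt mR$, the density of $z_{i+l}$, given everything up to index $i$, is at most $C/(lR^3)$.

Stage $i$ lasts $3R$ and consists of the following operations.

1. Move the tube, of radius $w$, to $z_i$ in time $R$. Wait for an independent uniform time $\delta_i\in[0,R]$.
2. Widen it to radius $2CW$, where $C$ is the child's constant. Split it, and narrow the inner tube to radius $D'^\omega$. Choose the split so that the inner depth is then $D'$.
3. Insert a child $G'$, translated to this position, as $(1-\pi_o)(G'+\text{const})+\pi_ou$.
4. Widen the child's last tube, centered at $z_i+\zeta_i$, to radius $w$, and merge.
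5. Wait until the stage ends.

Each widening, narrowing or merge takes time $W$. Items 2–4 form the *room*, which lasts $O(W)$.

In item 3, wherever $\pi_o>0$ the child equals its outer function, so $\partial_u\tilde G\ge c$ there. By Section A.2.2 and induction, $\tilde G$ satisfies the pointwise bounds in property 3. The depth grows by a deterministic amount $O(R)$ per stage, so it stays in $[D,CD]$. Given its child, $\|\nabla(\tilde G-u)\|^2$ in a room is bounded by a fixed function of integral $\lesssim D^2W^2$, translated by $(\delta_i,z_i)$.

**Variances.** For each σ-field of the child in stage $i$, join to it $z_i$, $\delta_i$ and all earlier randomness. This gives $O(q)$ σ-fields per stage and $M\asymp(D/D_0)^\nu$ in total. Fix a point whose time lies in stage $i$.

- *Later stages.* Their σ-fields give variance zero.
- *Stage $i$.* Before the child, the variance is zero. During the child, the sum is $\lesssim D_0^2$ by induction. After it, the only unknown is the center of a tube of radius at most $w$, and this center has density at most $C/W^3$. Each variance is then $\lesssim D^2w/W^3=1/q$.
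- *Stage $i-l$, contribution of the room.* The pair $(\delta_i,z_i)$ has density at most $C/(lR^4)$. So the second moment of $\nabla(\tilde G-u)$ is $\lesssim D^2W^2/(lR^4)=1/(lq)$.
- *Stage $i-l$, contribution of the tube.* Its center is $z_i+\zeta_i$, or a fixed convex combination of $z_{i-1}+\zeta_{i-1}$ and $z_i$. If $z_i$ has weight at least $1/2$, the density is at most $C/R^3$. Otherwise $\zeta_{i-1}$ gives density at most $C/W^3$, and for $l\ge2$ the first coordinate of $z_{i-1}$ improves this to $C/(RW^2)$. By (10), the second moment is $\lesssim1/q$ for $l=1$ and $\lesssim1/(mq)$ for $l\ge2$.

The total is $\lesssim D_0^2$.

**Folding.** The chain lasts about $D$, and we must shorten it to $O(N)$. Let $e(u)$ start at $0$ and travel at unit speed between the turning points $R,-2R,3R,\dots$. Smooth it at scale $R$, and make it constant near both ends. It makes $O(\sqrt m)$ passes, and $|e|\le CN$.

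Let $\chi$ be a smooth bump equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Let $\psi(u)$ be a cutoff, smooth at scale $R$, that equals $1$ on $[R,u_*-R]$ and vanishes near both ends. Define
$$X(u,y)=\chi\Big(\frac{y_1-e(u)}R\Big)\chi\Big(\frac{y_2}N\Big)\chi\Big(\frac{y_3}N\Big),\qquad I(y)=\int\psi X\,du\le C_1N,$$
$$\Theta(u,y)=\int_0^u\Big[1-\psi+\psi X+\psi\,\frac{2C_1N-I(y)}{\int\psi}\Big].$$
Then $c/\sqrt m\le\partial_u\Theta\le2$. The final value $\Theta(u_*,y)$ is $O(N)$ and does not depend on $y$. For $\|y\|\ge CN$, $\Theta$ does not depend on $y$ at all.

We also have $\|\nabla^j\Theta\|\le CR^{1-j}$ for $j\ge1$. Indeed, a complete pass at unit speed contributes nothing to a $y_1$-derivative of $\int\psi X$. Each $y_1$ is within $O(R)$ of only $O(1)$ turning points, so only $O(1)$ passes contribute. Derivatives in $y_2,y_3$ are controlled by $I\le C_1N$.

Define $G$ by
$$G(\Theta(u,y),y)=\tilde G\big(u,\,y-(e(u),0,0)\big).$$
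All tubes and rooms lie where $X=1$. There $\partial_u\Theta\ge1$, so the change of variables is deterministic, bi-Lipschitz and smooth at scale $R$. It preserves the bounds on gradients, higher derivatives and variances up to constants.

Elsewhere $G=u$ is deterministic. There $\partial_tG\ge1/2$ and $\|\nabla^jG\|\le Cm^{j-1/2}R^{1-j}\le CD/w^j$ for $j\ge1$. The integral in property 3 is $\lesssim mN^4+mD^2W^2+D^3w\lesssim D^2N^2$.

Finally, move the tube to an independent center $\zeta$ in time $N$. The variance calculation for this move is the one for the tube in a stage $m+1$. Floors only decrease along the construction and all depths are nonnegative, which gives the last claim in property 2. ∎

#### A.2.4 Proof of Theorem 2

We extend the function of Lemma 8 to a template.

- For $-D/4\le t\le0$, use a tube centered at $0$ whose radius shrinks from $D$ to $w$.
- For $t\le-D/4$, use $-D-t+a(t)\phi(2\|y\|/D-1)$. Here $a\ge0$ continues $D+2t$ smoothly at scale $D$ and vanishes for $t\le-D$.
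- For $t\ge t_*$, keep the last tube at rest and write $G=f(t)+a(t)\pi$. Continue with $f'=-1+2\phi((t-t_*)/D-1)$ and $a'=1-f'$.

Add a convex function of $\|y\|$, smooth at scale $D$, that vanishes for $\|y\|\le D/4$ and has slope $1$ for $\|y\|\ge D/2$. Then subtract the minimum, which is the value of $f$ at $t_*+3D/2$.

For $t\le-D/4$, either $\partial_tG=-1$ or the radial derivative is at least $1$. Together with (9) and Lemma 8, this gives $\|\nabla G\|\ge c$ for all $t\le t_*$.

For $t\ge t_*$ and $\pi\ge3/4$, we have $\partial_tG\ge1/2$. For $t\ge t_*$ and $\pi\le3/4$, we have $\pi^\theta\le C\|\nabla G\|$ and $|f'|\le|\partial_tG|+2\pi\le C\|\nabla G\|$. Since the minimum of $f$ is nondegenerate, $\min\{1,G/D\}\le C(|f'|^2+\pi)$. As $\theta\ge1/2$, the gradient condition for a template follows. The other conditions are immediate from the construction.

The set $K=\{G\le D/2\}$ lies in $\{t>t_*,\ \|y-\zeta\|\le w\}$. Hence $\Pr(x\in K\mid\mathcal U_j)\le(w/N)^3$.

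Apply Lemma 6, and add noise $\mathcal N(0,\sigma^2I/4)$ to $\nabla F$. A query to $F$ is then equivalent to a query to $G$ with $s^2=\sigma^2/(4\gamma^2)$. By Lemma 7, the number of queries is
$$\gtrsim\epsilon^{-2/\alpha}D^\nu D_0^{-\nu-2}.$$
Taking $k$ large proves the theorem for $d=4$. For $d>4$, let $F$ ignore the extra coordinates. ∎

### A.3 Proof of Theorem 3

**Lower bound.** After subtracting their minima, the two functions
$$G_\pm(x)=10\sum_i\sqrt{D^2+x_i^2}\pm5x_1$$
are templates with disjoint sets $\{G_\pm\le D/2\}$. The objectives given by Lemma 6 have identical Hessians, and their gradients differ by $O(\epsilon^{1/\alpha})$. With Gaussian gradient noise, Pinsker's inequality shows that $\Omega(\epsilon^{-2/\alpha})$ queries are needed to distinguish them, even if the Hessians are exact.

**Second-order upper bound.** We use the estimator of [2]. Suppose the gap is at most $H\le\Delta$. Put $\gamma=(H/4\tau)^{1/\alpha}$, $s=c\delta^2\gamma^2$ and $n=\lceil H/(\gamma s)\rceil$. Let $v_0$ be the average of $\lceil1/s\rceil$ gradient samples. For $k<n$, set
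$$x_{k+1}=x_k-s\,v_k/\|v_k\|,\qquad v_{k+1}=v_k+\mathbf H_k(x_{k+1}-x_k).$$
Here $\mathbf H_k$ is a Hessian sample at a uniform point of $[x_k,x_{k+1}]$, and any unit direction is used if $v_k=0$.

The error $e_k=v_k-\nabla F(x_k)$ is a martingale with $\mathbb E\|e_k\|^2\le C(s+ns^2)\le Cs$. Moreover,
$$F(x_{k+1})\le F(x_k)-s\|\nabla F(x_k)\|+2s\|e_k\|+Ls^2/2.$$
With probability at least $1-\delta$, the last two terms sum to at most $H/4$ over all $k$. The gap then never exceeds $2\Delta$. Either it drops to $H/4$ at some time, or $\|\nabla F(x_k)\|\ge\gamma$ throughout. In both cases the final gap is at most $H/2$.

This stage uses $O(\delta^{-2}H^{-2/\alpha})$ samples. Taking $\delta=1/(6j^2)$ in the $j$-th stage from the end gives $O(\epsilon^{-2/\alpha})$ in total.

**Dimensions $d\le3$.** Section A.1.1, Lemma 1 and part 1 of Lemma 4 hold in every dimension. Cut with $U=V$. Then $N_r(\Sigma\cap V)\le C(\ell/r)^2$, so each cut costs $\lesssim1$. A cut with $\ell=T$ either descends by $T$ or gives a $T$-trapped point. After $O(\log T)$ further cuts with halving spacings, the point is $O(1)$-trapped. Measuring a ball of radius $O(1)$ then gives the decrease of $T$. ∎
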